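# Convergence rates for regularized B-spline fuzzy controllers, uniform over dense samples

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study Tikhonov regularization for tuning Sugeno controllers with B-spline membership functions, free knots and any number of inputs. The data are noisy inputs and outputs of a continuous controller on a sufficiently dense sample. Without a source condition, we prove rates whose constants do not depend on the sample. For noise level $\varepsilon$, the parameter error is $O(\varepsilon)$ if the true knots are simple. For multiple knots it is $O(\varepsilon^{2/3})$ or $O(\varepsilon^{1/2})$, plus a mesh term if the controller has a corner at a multiple knot. Every strictly increasing interior knot prior is allowed. Superfluous rules are allowed if the coefficient penalty is small relative to the knot penalty, and an example shows that such a restriction is needed. When only the knots are penalized, the exponents are sharp.

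We also cover random noise, bound the generalization error, and show that merging nearby knots restores the linear rate up to a mesh term. Non-attainable data are treated under a growth condition and further restrictions on the knots.

## 1. INTRODUCTION

A fuzzy controller describes an input-output relation by rules that a person can read. When it is constructed from measurements, a small output error is therefore not enough. The fuzzy sets and the consequents carry the meaning of the rules, and they should also be recovered stably.

### 1.1. Fuzzy control and regularization

With B-spline membership functions [16], tuning a Sugeno controller amounts to least squares spline fitting with free knots. Burger, Haslinger, Bodenhofer and Engl [5] stabilized this problem by penalizing the coefficients with weight $\beta_1$ and the distance of the knots from a prior with weight $\beta_2$. Their Theorem 4.2 gives the rate $O(\sqrt\delta)$ for output noise $\delta$ and $\beta_1=\beta_2$. It concerns a fixed sample with exact inputs. It requires $C^{1,1}$ membership functions, a source condition with a smallness assumption, and a hypothesis on the projection of the data.

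That theorem rests on the general theory [3, 7], in which a stronger source condition yields $O(\delta^{2/3})$ [12]. In [5], the exclusion of input errors is noted as a restriction, and growing or random samples and the generalization error are left open.

### 1.2. Rates for growing samples

We address these questions for B-splines of any order $k\ge2$, including triangular membership functions. Suppose that the data come from a continuous controller $f$, the sample is sufficiently dense, and the prior is strictly increasing and interior. If there are more knots than $f$ needs, suppose also that $\beta_1/\beta_2$ is below a threshold depending on $f$ and the prior. The choice $\beta_1=0$ always qualifies.

Under these assumptions, Theorem 4.1 and Corollary 4.1 give the parameter error
$$O\big((\delta+\gamma+\sigma/\sqrt m)^\theta\big),\qquad \theta\in\{1,\ 2/3,\ 1/2\}.$$
Here $\gamma$ is the input error, $\sigma$ is the level of sub-Gaussian output noise and $m$ is the sample size. The exponent is determined by the knot multiplicities of $f$, and it equals $1$ for simple knots. If $f$ has a corner at a multiple knot, a mesh term is added and $\sigma$ acquires a factor $\sqrt{\log m}$.

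Our hypotheses and those of [5] are not nested. We need no source condition and no extra smoothness, but we do not treat sparse samples or trapezoidal membership functions. The restriction on the weights cannot be dropped: with $\beta_1=\beta_2$, the linear rate can fail even for triangular membership functions (Example 5.2).

### 1.3. Related results on splines and mixtures

Feder [8] developed the asymptotic theory of identified segmented regression in one variable. For one input, random output noise and exactly the right number of simple knots, the rate $m^{-1/2}$ is classical. Lindstrom [11] penalized free knots to prevent their coalescence. Shen, Han and Han [13] found minimax rates for the fitted values of free-knot splines, which do not control the parameters.

We borrow several ideas. Annihilating polynomials come from Prony's method (cf. [2]). The square root loss at colliding parameters, and the difference between pointwise and locally uniform rates, are known for finite mixtures [6, 10]. Merging nearby parameters to regain a fast rate was used for mixtures in [9]. We measure noise as in the Koksma–Hlawka inequality [1].

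Section 2 fixes the setting and Section 3 proves stability estimates. Section 4 derives the rates, Section 5 proves their sharpness, and Section 6 treats non-attainable data.

## 2. SUGENO CONTROLLERS WITH FREE KNOTS

### 2.1. Basic definitions

Fix $d\ge1$, $k\ge2$ and $\ell\ge1$, and put $X=[0,1]^d$. Let $T$ be the set of $t=(t^1,\dots,t^d)$ with $0\le t^\nu_1\le\dots\le t^\nu_\ell\le1$. Adding $k$ copies of $0$ and of $1$ to $t^\nu$ defines $k+\ell$ normalized B-splines $b_i(\cdot\,;t^\nu)$ of order $k$. They are right-continuous on $[0,1)$ and left-continuous at $1$. A B-spline whose knots all coincide is zero. The controller with parameter $p=(\alpha,t)$ has output
$$g_p(x)=\sum_j\alpha_j\prod_{\nu=1}^d b_{j_\nu}(x_\nu;t^\nu).$$
Let $S_t$ be the space of these functions for fixed $t$, and let $S=\bigcup_{t\in T}S_t$. We use two univariate facts from [4], which extend to tensor products direction by direction.

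**(B1)** $S_t$ is spanned by the polynomials of degree less than $k$ and the functions $(x-\tau)_+^{k-1-i}$, $0\le i<\min(r,k)$, where $\tau$ is an interior knot of multiplicity $r$.

**(B2)** The coefficient of a B-spline is a linear function of the polynomial piece of the spline on any knot interval in its support. This linear function depends polynomially on the knots (de Boor–Fix formula).

Throughout, $f\in S$ is continuous, and hence Lipschitz.

**Definition 2.1.** For $\tau\in(0,1)$, let $r\ge0$ be the least integer such that all restrictions of $f$ to lines in direction $\nu$ are $C^{k-1-r}$ near $\tau$. If $r\ge1$, then $\tau$ is a *true knot* of multiplicity $r$ in direction $\nu$. It is *critical* if $2\le r=k-1$. Put $\chi=1$ if there is a critical knot and $\chi=0$ otherwise, and put
$$\theta=\begin{cases}1&\text{if all true knots are simple},\\ 1/2&\text{if some true knot has }2\le r\le k-2,\\ 2/3&\text{otherwise.}\end{cases}$$

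Continuity gives $r\le k-1$, and $\chi=0$ whenever $k=2$ or $f\in C^1$. We have $f\in S_t$ exactly when $t$ contains all true knots with at least their multiplicities. Denote this compact set of knot vectors by $T_f$. The remaining entries of $t\in T_f$ are called *surplus knots*.

### 2.2. The regularized least squares problem

Let $(z_i,y_i)\in X\times\mathbb R$, $1\le i\le m$, be the observed data. Write $P_m$ for the empirical measure of the $z_i$, and put
$$\langle v,v'\rangle_m=\frac1m\sum_i v_iv_i',\qquad \|v\|_m^2=\langle v,v\rangle_m,$$
where functions are evaluated at the $z_i$. The norm of $L^2(P)$ is $\|\cdot\|_P$, and $|\cdot|$ is the Euclidean norm.

Fix a prior $t^*$ whose entries in each direction are strictly increasing and lie in $(0,1)$. We minimize
$$\mathcal J(p)=\|g_p-y\|_m^2+\beta\,\Omega(p),\qquad \Omega(p)=\lambda|\alpha|^2+|t-t^*|^2 \tag{2.1}$$
over all $\alpha$ and all $t\in T$. This is the functional of [5] divided by $m$, with $\lambda=\beta_1/\beta_2\ge0$. No separation of the knots is imposed. Let $M_\lambda$ be the set of minimizers of $\Omega$ subject to $g_p=f$.

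**Example 2.1.** Let $d=1$ and suppose there is a surplus knot. For any $w\in(0,1)$ that is not a true knot, $f+\delta(x-w)_+^{k-1}$ belongs to $S$, and all its representations have a knot at $w$. Thus the unregularized knots are unstable even under complete observation.

**Definition 2.2.** Fix $\mu>0$. A probability measure $P$ on $X$ is *$h$-dense* if $P(B)\ge\mu\operatorname{vol}B$ for every open axis-parallel box $B\subset X$ with $\operatorname{vol}B\ge h$.

The regular midpoint grid with spacing $1/n$ is $(2/n)$-dense with $\mu=2^{-d}$.

Independent points with a density bounded below by $\mu_0$ are $h$-dense with probability at least $1-1/m$, for $h=C(\log m)/m$ and $\mu=4^{-d}\mu_0/2$. Indeed, every box contains a dyadic box with at least $4^{-d}$ times its volume. At most $(2\cdot4^d/h)^d$ dyadic boxes are needed. By Chernoff's bound, each receives less than half its expected mass with probability at most $\exp(-m\mu_04^{-d}h/8)$.

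From now on, positive constants $c,C,c_0$ may depend on $f,t^*,k,\ell,d,\mu,\lambda$. They do not depend on $m$, $h$, $\beta$ or the data.

**Lemma 2.1.** *The set $T_0$ of points of $T_f$ nearest to $t^*$ is finite. In each $t^0\in T_0$, every true knot occurs with exactly its multiplicity, and every surplus knot equals the corresponding entry of $t^*$.*

**Proof.** The directions decouple, so let $d=1$. Minimize the distance to $t^*$ over all vectors in $\mathbb R^\ell$ that contain the true knots, with multiplicities, in any order. Once positions are assigned to the true knots, the other entries must agree with $t^*$. So there are finitely many minimizers, all in $(0,1)^\ell$. Exchanging an inverted pair strictly reduces the distance, because $t^*$ is strictly increasing. Hence the minimizers are ordered, and they form $T_0$.

Suppose an unassigned entry $t_j^*$ equals a true knot $\tau$. Take a position $i\ne j$ assigned to $\tau$ and replace its entry by $t_i^*\ne\tau$. The vector remains admissible and its distance decreases, a contradiction. ∎

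## 3. STABILITY ESTIMATES

In this section $P$ is $h$-dense. We first compare polynomial pieces and then recover the knots from the jumps between them.

**Lemma 3.1.** *If $B\subset X$ is an open box with $\operatorname{vol}B\ge Ch$, and $q$ is a polynomial of degree less than $k$ in each variable, then*
$$\sup_B|q|^2\le\frac{C}{\operatorname{vol}B}\int_Bq^2\,dP.$$

**Proof.** Scale $B$ to the unit cube. There the gradient of $q$ is bounded by $C\sup|q|$. Hence $|q|\ge\frac12\sup_B|q|$ on a sub-box of volume at least $c\operatorname{vol}B$, to which Definition 2.2 applies. ∎

For a vector $u$, let $\bar u$ be the mean of its entries.

**Lemma 3.2.** *There are $\rho_0>0$ and $C$ with the following property. Let $g\in S_t$ and $E=\|g-f\|_P$. Let $\tau$ be a true knot of multiplicity $r$ in direction $\nu$, and let $Ch\le\rho\le\rho_0$.*

*(a) If fewer than $r$ entries of $t^\nu$ lie in $(\tau-\rho,\tau+\rho)$, then $\rho^{k-r+1/2}\le CE$.*

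*(b) If exactly $r$ entries $\tau+u_1,\dots,\tau+u_r$ lie in that interval and $|u|_\infty\le\rho/2$, then $|\bar u|\le C(\rho^{-k}E+|u|^2)$. If $\tau$ is not critical, then also $|u|^2\le C\rho^{-k}E$.*

**Proof.** Choose $\rho_0$ so that $[\tau-\rho_0,\tau+\rho_0]$ lies in $(0,1)$ and contains no other true knot. Translate $\tau$ to $0$. Write $x$ for $x_\nu$ and $x'$ for the other variables.

For univariate polynomials $q,Q$ of degree less than $k$, with coefficients $q_i,Q_i$, define
$$[q,Q]=\sum_{i=0}^{k-1}(-1)^i\binom{k-1}{i}^{-1}q_{k-1-i}Q_i .$$
Then $[(x-s)^{k-1},Q]=Q(s)$. Differentiation in $s$ shows that $[(x-s)^{k-1-i},Q]$ is a nonzero multiple of $Q^{(i)}(s)$.

For fixed $x'$, let $F$ be the piece of $f$ to the right of $0$ minus the piece to the left. By (B1),
$$[F,Q]=\sum_{i<r}c_i(x')Q_i .$$
The $c_i$ are continuous, and $c_{r-1}\not\equiv0$ by the minimality of $r$. Fix a box of points $x'$ on which $|c_{r-1}|\ge c$ and which meets no knot hyperplane of $f$. It has a sub-box $B'$, of volume bounded below, which meets no knot hyperplane of $g$. Fix $x'\in B'$. For $d=1$ these choices are omitted.

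Choose open intervals $I_-\subset(-\rho,0)$ and $I_+\subset(0,\rho)$ of length at least $\rho/(\ell+1)$ that contain no entry of $t^\nu$. In case (b), take $(-\rho,-\rho/2)$ and $(\rho/2,\rho)$. Let $G$ be the piece of $g(\cdot,x')$ on $I_+$ minus its piece on $I_-$. Lemma 3.1 gives $|g-f|\le C\rho^{-1/2}E$ on $I_\pm\times B'$. By scaling, $|(G-F)_i|\le C\rho^{-i-1/2}E$.

Suppose $Q$ vanishes, with multiplicities, at the knots between $I_-$ and $I_+$. Then $[G,Q]=0$ by (B1), so
$$\Big|\sum_{i<r}c_iQ_i\Big|\le CE\sum_{i<k}\rho^{i-k+1/2}|Q_i|. \tag{3.1}$$

For (a), take such a $Q$ monic of degree $r-1$, with all roots in $(-\rho,\rho)$. Then $|Q_i|\le C\rho^{r-1-i}$. The left side of (3.1) is at least $c-C\rho\ge c/2$ if $\rho_0$ is small. The right side is at most $CE\rho^{r-k-1/2}$.

For (b), take $Q=\prod_i(x-u_i)$. Then $Q_{r-1}=-r\bar u$ and $|Q_{r-i}|\le C|u|^i$, so (3.1) gives the first assertion. If $r=1$, the quadratic term is absent, and the second assertion follows as well.

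If $2\le r\le k-2$, we may also apply (3.1) to $xQ$. This gives $|Q_{r-2}|\le C(\rho^{-k}E+|u|^3)$. Therefore
$$|u|^2=(r\bar u)^2-2Q_{r-2}\le C(\rho^{-k}E+|u|^3),$$
and the cubic term is absorbed for small $\rho_0$. ∎

Next we introduce coordinates that remain regular when a multiple knot splits. Fix $t^0\in T_0$. Choose $\rho\le\rho_0$ so that, in each direction, distinct numbers among $0$, $1$ and the entries of $t^0$ differ by at least $4\rho$. Put
$$N(t^0)=\{t\in T:|t-t^0|_\infty\le\rho/2\}.$$
By Lemma 2.1, a point of $N(t^0)$ can be written $t=(u,w)$. Here $u=(u_\tau)$ lists the offsets of the $r$ knots near each true knot $\tau$. The vector $w$ lists the surplus knots and ranges over a cube $W$.

In each direction we use the following $k+\ell$ functions:

- the monomials of degree less than $k$;
- $(x-w_i)_+^{k-1}$ for each surplus knot $w_i$;
- for each true knot $\tau$, with $u_\tau=(u_1,\dots,u_r)$, the divided differences in $s$
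$$\psi_{\tau,i}(x)=[\tau+u_1,\dots,\tau+u_r]_s\big\{(s-\tau)^i(x-s)_+^{k-1}\big\},\qquad 0\le i<r.$$

Their tensor products $\Psi_j(t)$ belong to $S_t$ by (B1). Call $j$ a *surplus index* if $\Psi_j$ has a factor of the second kind, and write $g(a,t)=\sum_ja_j\Psi_j(t)$.

Remove from $(0,1)^d$ the closed slabs of half-width $\rho/2$ around the knot hyperplanes of $t^0$. The remaining components are the *core boxes*. On each of them $g(a,t)$ is a polynomial. Let $\|g\|_\circ$ be the Euclidean norm of the coefficients of all these pieces.

Finally, let $V$ be the space of functions $v(x)=\pi([0,x])$, where $\pi$ is a finite signed measure on $X$, with norm $\|v\|_V=|\pi|(X)$. This norm dominates the supremum norm and is submultiplicative for products and tensor products. For a signed measure $\Lambda$, Fubini's theorem gives
$$\Big|\int v\,d\Lambda\Big|\le\|v\|_V\sup_{x\in X}|\Lambda([x,\mathbf 1])|. \tag{3.2}$$

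**Lemma 3.3.** *If $\rho$ is small enough, the following hold for $t\in N(t^0)$.*

*(a) The $\Psi_j(t)$ form a basis of $S_t$ and are Lipschitz in $t$ with values in $V$. Moreover $|a|\le C\|g(a,t)\|_\circ$, and the B-spline coefficients of $g(a,t)$ are polynomials in $(a,t)$.*

*(b) There is a vector $a^\dagger$, vanishing at surplus indices, with $f=g(a^\dagger,0,w)$ for all $w\in W$. Put $f_u=g(a^\dagger,u,w)$ and $\Delta(u)=\sum_\tau(|\bar u_\tau|+|u_\tau|^2)$. Then*
$$|f_u(x)-f(x)|\le C\Delta(u)+C\sum_{\tau\ \mathrm{critical}}|u_\tau|\,\mathbf 1\{|x_\nu-\tau|\le|u_\tau|_\infty\}, \tag{3.3}$$
*where $\nu$ is the direction of $\tau$. If $\chi=0$, then $\|f_u-f\|_V\le C\Delta(u)$.*

**Proof.** At $u=0$, the function $\psi_{\tau,i}$ is a nonzero multiple of $(x-\tau)_+^{k-r+i}$. So at $t^0$ we have the truncated power basis, which provides $a^\dagger$. The linear map from $a$ to the pieces on the core boxes is injective at $t^0$ and polynomial in $t$. It is therefore uniformly injective for small $\rho$, and a dimension count gives the basis property. The support of every B-spline contains a core box, since a cluster has at most $k-1$ knots. Hence (B2) gives the polynomial dependence of the B-spline coefficients.

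Put $H(s)=\partial_s^{r-1}\{(s-\tau)^i(\cdot-s)_+^{k-1}\}/(r-1)!$. By the Hermite–Genocchi formula, $\psi_{\tau,i}$ is the average of $H(\tau+\sum_nq_nu_n)$ over uniformly distributed convex weights $q$. The function $H(s)$ is a combination of the $(\cdot-s)_+^n$, $n\ge k-r\ge1$, with coefficients polynomial in $s$. We have
$$(x-s')_+^n-(x-s)_+^n=-n\int_s^{s'}(x-s'')_+^{n-1}\,ds'',$$
and truncated powers, including step functions, are bounded in $V$. So $H$ and the surplus factors are Lipschitz with values in $V$. This completes (a).

If $r\le k-2$, the same identity shows that $H'$ is Lipschitz in $V$. The average of $\sum_nq_nu_n$ is $\bar u_\tau$, so Taylor's formula gives
$$\|\psi_{\tau,i}-H(\tau)\|_V\le C(|\bar u_\tau|+|u_\tau|^2).$$
For $r=1$, this follows from the Lipschitz bound. For a critical knot, it holds pointwise where $|x-\tau|>|u_\tau|_\infty$, because there $H(s)(x)$ is a polynomial in $s$ on the relevant interval. At the other points we use the Lipschitz bound. Telescoping the tensor products proves (b). ∎

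We now fix $\rho$, the same for all $t^0\in T_0$.

**Proposition 3.1 [Stability].** *Let $h\le c$, $t\in N(t^0)$, $g=g(a,t)$ and $E=\|g-f\|_P\le1$. Then*
$$|a-a^\dagger|+\Delta(u)\le C(E+\chi h^2), \tag{3.4}$$
$$|a-a^\dagger|+|u|\le C(E^\theta+\chi h), \tag{3.5}$$
$$|a_j|\le CE\quad\text{for every surplus index }j, \tag{3.6}$$
$$\|g-f\|_{L^2(X)}\le C(E+\chi h^{3/2}),\qquad \|g-f\|_V\le CE\ \text{ if }\chi=0. \tag{3.7}$$

**Proof.** For a noncritical knot, Lemma 3.2(b) gives $|\bar u_\tau|+|u_\tau|^2\le CE$. For a critical knot, either $|u_\tau|_\infty<Ch$, or Lemma 3.2(a) applies with radius $|u_\tau|_\infty$. In both cases
$$|u_\tau|\le C(E^{2/3}+h). \tag{3.8}$$
Together with Lemma 3.2(b), this proves the bounds on $\Delta(u)$ and $|u|$.

Lemma 3.1 gives $\|g-f\|_\circ\le CE$, and (3.3) gives $\|f_u-f\|_\circ\le C\Delta(u)$. Hence $|a-a^\dagger|\le C\|g-f_u\|_\circ\le C(E+\Delta(u))$. This proves (3.4) and (3.5). Since $\|g-f_u\|_V\le C|a-a^\dagger|$, Lemma 3.3(b) and (3.8) yield (3.7).

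Consider two core boxes that are adjacent across a surplus knot $w_i$ in direction $\nu$. The pieces of $f$ on them agree, so those of $g$ differ by $O(E)$. Their difference is $(x_\nu-w_i)^{k-1}$ times a piece of a spline in the other variables. The coefficients of that spline are exactly the $a_j$ for which $\Psi_j$ has the factor $(x_\nu-w_i)_+^{k-1}$. Using all such pairs and Lemma 3.3(a) in the other directions, we obtain (3.6). ∎

## 4. TIKHONOV REGULARIZATION

We begin with the minimal solutions. By Lemma 3.3, $\Omega$ is a polynomial in the coordinates $(a,u,w)$ belonging to any $t^0\in T_0$. Put $\Omega_0=\operatorname{dist}(t^*,T_f)^2$. By compactness there is $\eta>0$ such that, for $t\in T$,
$$\operatorname{dist}(t,T_f)\le\eta\ \text{ and }\ |t-t^*|^2\le\Omega_0+\eta\quad\Longrightarrow\quad t\in\bigcup_{t^0\in T_0}N(t^0). \tag{4.1}$$

For $\lambda=0$, Lemma 2.1 gives $\Omega(a^\dagger,0,w)=\Omega_0+|w-w^0|^2$, where $w^0$ is the center of $W$. We can therefore choose $\lambda_0>0$ such that, for $0\le\lambda<\lambda_0$,
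$$\Omega^\dagger:=\inf_{g_p=f}\Omega(p)\le\Omega_0+\eta/2,\qquad \nabla_w^2\Omega(a^\dagger,0,w)\ge I\ \text{ on every }W. \tag{4.2}$$
If there are no surplus knots, $T_f$ is a single point. Then the second condition in (4.1) and all of (4.2) are unnecessary, and we put $\lambda_0=\infty$.

Let $w^\dagger$ minimize $\Omega(a^\dagger,0,\cdot)$ on $W$, and let $p(t^0)$ be the parameter with coordinates $(a^\dagger,0,w^\dagger)$. A representation of $f$ with knots in $N(t^0)$ has $u=0$ and $a=a^\dagger$. So (4.1) and (4.2) show that $M_\lambda$ is nonempty and consists of those $p(t^0)$ with $\Omega(p(t^0))=\Omega^\dagger$.

Input and output errors both enter through $e_i=y_i-f(z_i)$. We measure $e$ by
$$\omega(e)=\sup\{|\langle e,v\rangle_m|:v\in S-S,\ \|v\|_m\le1\},\qquad \omega_*(e)=\sup_{x\in X}\Big|\frac1m\sum_{z_i\in[x,\mathbf 1]}e_i\Big|.$$
Both are seminorms bounded by $\|e\|_m$.

**Proposition 4.1 [Existence of a minimizer].** *Let $0\le\lambda<\lambda_0$. There is $c_0>0$ such that, if $P_m$ is $h$-dense and*
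$$h\le c_0,\qquad 0<\beta\le c_0,\qquad\omega(e)^2\le c_0\beta, \tag{4.3}$$
*then (2.1) has a minimizer. Every minimizer satisfies $\|g_p-f\|_m\le1$ and has $t\in N(t^0)$ for some $t^0$ with $p(t^0)\in M_\lambda$.*

**Proof.** Take $p^\dagger\in M_\lambda$ and any $p$ with $\mathcal J(p)\le\mathcal J(p^\dagger)$. Put $E=\|g_p-f\|_m$. Then
$$(E-\omega(e))^2+\beta\Omega(p)\le\omega(e)^2+\beta\Omega^\dagger .$$
Thus $E\le C\sqrt{c_0}$ and $|t-t^*|^2\le\Omega(p)\le\Omega^\dagger+c_0$.

Apply Lemma 3.2(a) with a small fixed radius. For small $c_0$, each true knot of multiplicity $r$ has at least $r$ entries of $t$ within that radius. Moving them onto the true knot and sorting shows that $\operatorname{dist}(t,T_f)\le\eta$. By (4.1), $t$ lies in some $N(t^0)$, and $a$ is bounded by (3.4). The sublevel set is therefore contained in finitely many compact sets on which $\mathcal J$ is continuous. So a minimizer exists.

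Moreover, (3.5) gives
$$\Omega(p(t^0))\le\Omega(a^\dagger,0,w)\le\Omega^\dagger+c_0+C(E^\theta+h).$$
Since $T_0$ is finite, this forces $\Omega(p(t^0))=\Omega^\dagger$ for small $c_0$. ∎

We can now prove the main result. By (3.6), moving a surplus knot changes the squared residual only at second order in the error. The penalty therefore determines its position very accurately.

**Theorem 4.1 [Rate of convergence].** *Let $f\in S$ be continuous, let $t^*$ be strictly increasing and interior, and let $0\le\lambda<\lambda_0$. Assume that $P_m$ is $h$-dense and that (4.3) holds. Let $\varepsilon\ge\omega_*(e)$ if $\chi=0$, and $\varepsilon\ge\omega(e)$ if $\chi=1$. Then every minimizer $p$ of (2.1) satisfies*
$$\operatorname{dist}(p,M_\lambda)\le C\Big(\beta^{\theta/(2-\theta)}+\frac{\varepsilon^2}{\beta}+\chi h\Big), \tag{4.4}$$
$$\|g_p-f\|_{L^2(X)}\le C\big(\varepsilon+\beta^{1/(2-\theta)}+\chi h^{3/2}\big). \tag{4.5}$$
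*If $\chi=0$, then (4.5) also holds in the supremum norm.*

**Proof.** Use the coordinates $(a,u,w)$ supplied by Proposition 4.1. Put $g=g_p$ and $E=\|g-f\|_m$, and let $K$ be the expression in parentheses in (4.4). For $v\in(S-S)\cap V$ we have
$$|\langle e,v\rangle_m|\le\varepsilon\|v\|_V,\qquad|\langle e,g-f\rangle_m|\le C\varepsilon E. \tag{4.6}$$
For $\chi=0$ this follows from (3.2) and (3.7). For $\chi=1$ it follows from the definition of $\omega$.

First compare $p$ with $(a^\dagger,0,w)$, which represents $f$ with the same surplus knots. By (3.5) and (4.6),
$$E^2\le C\varepsilon E+C\beta(E^\theta+\chi h).$$
Young's inequality gives
$$E^2\le C\big(\varepsilon^2+\beta^{2/(2-\theta)}+\chi\beta h\big)=C\beta K. \tag{4.7}$$
Since $\beta\le K^{(2-\theta)/\theta}$, it follows that $E^\theta\le CK$. Hence
$$|a-a^\dagger|+|u|\le CK. \tag{4.8}$$

Next keep $a$ and $u$ fixed, and move $w$ to $w_s=w+s(w^\dagger-w)\in W$, where $0<s\le1$. Only the terms with surplus indices change. By (3.6), the function $v_s=g(a,u,w_s)-g$ satisfies $\|v_s\|_V\le CsE|w-w^\dagger|$. The squared residual changes by
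$$2\langle g-f-e,v_s\rangle_m+\|v_s\|_m^2\le Cs(E+\varepsilon)E\,|w-w^\dagger|+O(s^2).$$
By (4.7), $(E+\varepsilon)E\le C\beta K$. Since $p$ is a minimizer, dividing by $s\beta$ and letting $s\to0$ gives
$$\nabla_w\Omega(a,u,w)\cdot(w-w^\dagger)\le CK|w-w^\dagger|.$$
By (4.8), the same bound holds with $\nabla_w\Omega(a^\dagger,0,w)$ on the left. By (4.2) and the optimality of $w^\dagger$, that left side is at least $|w-w^\dagger|^2$. Thus $|w-w^\dagger|\le CK$. Since $\alpha$ is a polynomial in $(a,t)$, we obtain (4.4).

The output estimates follow from (3.7) and (4.7). For $\chi=1$, use $\theta\le2/3$ and $\beta h\le\beta^{3/2}+h^3$. ∎

To apply the theorem, let $m\ge2$ and suppose that
$$y_i=f(x_i)+\zeta_i+\xi_i,\qquad\frac1m\sum_i|x_i-z_i|^2\le\gamma^2,\qquad\|\zeta\|_m\le\delta, \tag{4.9}$$
where $x_i\in X$ are the exact inputs. Conditionally on the observed inputs, let the $\xi_i$ be independent with $\mathbb E\exp(s\xi_i)\le\exp(\sigma^2s^2/2)$ for all real $s$, where $0\le\sigma\le1$.

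**Corollary 4.1 [Errors in inputs and outputs].** *Let $f,t^*,\lambda$ be as in Theorem 4.1, assume (4.9), and let $P_m$ be $h$-dense. For $L\ge1$ put*
$$\varepsilon=\delta+\gamma+\sigma\sqrt{(L+\chi\log m)/m}.$$
*Suppose $h\le c$ and $0<\varepsilon\le c$, and choose $\beta=\varepsilon^{2-\theta}$. With probability at least $1-\exp(-L)$, and surely if $\sigma=0$, minimizers exist and satisfy*
$$\operatorname{dist}(p,M_\lambda)\le C(\varepsilon^\theta+\chi h),\qquad\|g_p-f\|_{L^2(X)}\le C(\varepsilon+\chi h^{3/2}).$$

**Proof.** Since $f$ is Lipschitz, $\|e-\xi\|_m\le\delta+C\gamma$. We claim that, with the stated probability,
$$\omega(\xi)\le C\sigma\sqrt{(L+\log m)/m},\qquad\omega_*(\xi)\le C\sigma\sqrt{L/m}.$$

On the sample, $S-S$ is contained in at most $(m+1)^{2\ell d}$ spaces of piecewise polynomials, each of dimension at most $n=(k(2\ell+1))^d$. The unit sphere of each has a $1/2$-net with at most $5^n$ points. The sub-Gaussian tail bound and a union bound give the first estimate.

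The boxes $[x,\mathbf 1]$ have VC dimension at most $d$. Hence their indicators have covering numbers at most $(2/s)^{Cd}$ at radius $s<1$ in $\|\cdot\|_m$ [15, Theorem 8.3.18]. The entropy integral is thus bounded, and Dudley's inequality in its tail form [15, Theorem 8.1.6] gives the second estimate.

So $C\varepsilon$ is an admissible noise level in Theorem 4.1. Also
$$\omega(e)^2\le C\big(\varepsilon^2+\sigma^2(\log m)/m\big)\le C\varepsilon^{7/4}, \tag{4.10}$$
because $\sigma/\sqrt m\le\varepsilon$ and $m^{-1/8}\log m$ is bounded. Since $\beta\ge\varepsilon^{3/2}$, condition (4.3) holds for small $\varepsilon$, and Theorem 4.1 applies. ∎

The slower rates come from the splitting of multiple knots. By (3.4), the mean of a cluster is more accurate than its members. This suggests the following procedure, which does not use $\theta$. Put $\vartheta=(\varepsilon+h^2)^{1/4}$.

1. Minimize (2.1) with $\lambda=0$ and $\beta=\varepsilon^{3/2}$.
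2. In each direction, group consecutive knots whose gaps are at most $\vartheta$. Replace each knot by the mean of its group.
3. If a knot forms a group by itself and is within $\vartheta$ of its own prior value, replace it by that value.
4. Refit the coefficients by linear least squares, and call the result $\tilde p$.

**Theorem 4.2 [Rate after merging].** *With the assumptions and the probability of Corollary 4.1, this procedure gives*
$$\operatorname{dist}(\tilde p,M_0)\le C(\varepsilon+\chi h^2).$$

**Proof.** By (4.10), Theorem 4.1 applies to Step 1. Its proof gives $|t-t^0|\le C(\varepsilon^{1/2}+h)\le C\vartheta^2$. From (4.7) and $\varepsilon^{3/2}h\le\varepsilon^2+h^4$ we get $E\le C\varepsilon'$, where $\varepsilon'=\varepsilon+\chi h^2$.

For small $\vartheta$, the groups are exactly the clusters at the true knots and the individual surplus knots. Step 3 acts precisely on those single knots whose entry in $t^0$ equals its prior value. By Lemma 2.1, these include all surplus knots. So the new knots are $\tilde t=(\tilde u,w^0)$, and $|\tilde u|\le C\varepsilon'$ by (3.4).

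Let $g(\tilde a,\tilde t)$ be the refitted controller and put $v=g(\tilde a,\tilde t)-f_{\tilde u}$. The normal equations, (4.6) and Lemma 3.3(a) give
$$\|v\|_m^2=\langle e+f-f_{\tilde u},v\rangle_m\le C\varepsilon'\|v\|_V .$$
By Lemmas 3.1 and 3.3, $\|v\|_V\le C|\tilde a-a^\dagger|\le C\|v\|_m$. Thus $|\tilde a-a^\dagger|\le C\varepsilon'$, which proves the claim. ∎

## 5. SHARPNESS OF THE RATES

### 5.1. The exponent

We use the following observation. If the data equal the values of $g_{p'}$, then every minimizer $p$ of (2.1) has $\Omega(p)\le\Omega(p')$, whatever $\beta>0$ is. Since $\sqrt\Omega$ is Lipschitz, there is for each $c>0$ a $c'>0$ such that
$$\Omega(p')\le\Omega^\dagger-cs\quad\Longrightarrow\quad\operatorname{dist}(p,M_\lambda)\ge c's. \tag{5.1}$$

**Proposition 5.1 [Lower bounds].** *Let $\lambda=0$, and let $f$ have a true knot. For small $s>0$ there is a continuous $f^s\in S$, with as many true knots as $f$ counting multiplicities, such that:*

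*(a) $\|f^s-f\|_m\le Cs^{1/\theta}$. This holds for every sample if $\theta\ne2/3$, and for every regular grid of spacing at most $s$ if $\theta=2/3$.*

*(b) Every representation of $f^s$ has distance at least $s$ from $M_0$.*

*(c) If $\theta<1$ and $y_i=f^s(z_i)$, then every minimizer of (2.1), for every $\beta>0$, has distance at least $cs$ from $M_0$.*

**Proof.** Fix $t^0\in T_0$ and a true knot $\tau$ of the type that determines $\theta$. Put $u_\tau=(s)$ if $r=1$, and $u_\tau=(-s,0,\dots,0,s)$ otherwise. Let all other offsets vanish, and set $f^s=f_u$. Then (a) follows from (3.3), since a regular grid of spacing at most $s$ gives mass at most $3s$ to the slab $|x_\nu-\tau|\le s$.

Represent $f^s$ by its true knots, padded with knots at $0$, and apply Lemma 3.2(a) with Lebesgue measure. Since $f^s\to f$ uniformly, all knots in the clusters are true knots of $f^s$ for small $s$. In particular, every representation of $f^s$ contains $\tau+s$. As $T_0$ is finite, (b) follows.

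For $r\ge2$, let $i<i'$ be the first and last positions of $\tau$ in $t^0$. Then
$$\Omega(a^\dagger,u,w^0)=\Omega_0-2s(t^*_{i'}-t^*_i)+2s^2,$$
and (5.1) gives (c). ∎

Taking $s=c\delta^\theta$ in (c) shows that, for $\lambda=0$ and $\theta<1$, no choice of $\beta$ improves the exponent. For $\theta=1$, adding $\delta$ to all outputs shifts all fitted coefficients by $\delta$. So the linear rate cannot be improved either.

**Remark 5.1.** With $s=c\delta^\theta$, parts (a) and (b) show that no method has error below $s/2$ for both $f$ and $f^s$ at noise level $\delta$. For Gaussian noise, take $s=c(\sigma/\sqrt m)^\theta$. The two data distributions then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality [14], every method has error at least $s/2$ with probability at least $1/4$ for one of them. This is consistent with Theorem 4.2, whose constants depend on $f$.

### 5.2. The mesh term and the weights

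**Example 5.1.** Let $d=1$, $k=3$, $\ell=2$, $\lambda=0$ and $f=(x-\frac12)_+$, so that $\chi=1$. The controller
$$\frac{(x-\frac12+s)_+^2-(x-\frac12-s)_+^2}{4s}$$
equals $f$ outside $(\frac12-s,\frac12+s)$. On the midpoint grid with an even number $n$ of points, take $s=1/(2n)=h/4$. This controller fits the exact data, and its penalty is at most $\Omega^\dagger-cs$ for large $n$. By (5.1), the term $\chi h$ in (4.4) cannot be omitted.

**Example 5.2.** Let $d=1$, $k=\ell=2$, $f=\frac14+|x-\frac12|$ and $t^*=(\frac25,\frac12)$, and take equal weights, $\lambda=1$. The knot vectors of $f$ are $(\frac12-w,\frac12)$ and $(\frac12,\frac12+w)$, with $0\le w\le\frac12$. For $w<\frac12$, the corresponding values of $\Omega-\frac{19}{16}$ are
$$(\tfrac14+w)^2+(\tfrac1{10}-w)^2\qquad\text{and}\qquad(\tfrac14+w)^2+\tfrac1{100}+w^2 .$$
For $w=\frac12$ they are at least $\frac4{25}$. So the unique minimal solution has $w=0$: the coefficient penalty pulls the surplus knot onto the true knot.

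Now let $p'$ have knots $(\frac12-s,\frac12-s)$ and coefficients $(\frac34,\frac14+s,\frac14-s,\frac34)$. Then $g_{p'}$ differs from $f$ only on $[\frac12-s,\frac12)$, and there by at most $2s$. On a regular grid of spacing at most $s$, its values are data for $f$ with noise level $\delta=Cs^{3/2}$. Moreover $\Omega(p')=\Omega^\dagger-s/5+4s^2$.

By (5.1), every minimizer has error at least $c\delta^{2/3}$, for every $\beta>0$. For the same $f$ and $t^*$ with $\lambda<\lambda_0$, Corollary 4.1 gives $O(\delta)$.

## 6. EXTENSIONS AND OPEN PROBLEMS

We finally consider a target $\varphi\in V$ that need not be a controller. The space $V$ contains $C^d(X)$, and for $d=1$ all Lipschitz functions. Let $P$ be a probability measure that either has finite support and is $h$-dense with $h$ sufficiently small, or has a density bounded below by $\mu$. Assume that $f$ is a best approximation with quadratic growth: for some $\kappa>0$,
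$$\|g-\varphi\|_P^2-\|f-\varphi\|_P^2\ge\kappa\|g-f\|_P^2\qquad\text{for all }g\in S. \tag{6.1}$$
For example, if $f$ is a best approximation of $\varphi_1$, then expanding the squares gives (6.1) for $\varphi=f+s(\varphi_1-f)$, $0\le s<1$, with $\kappa=1-s$.

In this section put $e_i=y_i-\varphi(z_i)$. Let $D$ be the supremum of $|P_m(B)-P(B)|$ over all closed boxes, including degenerate ones. Constants may also depend on $P$, $\varphi$ and $\kappa$.

**Theorem 6.1 [Non-attainable data].** *Let $P$ and $\varphi$ be as above and assume (6.1). Let $f=g_{p^\dagger}$ be continuous, with no critical and no surplus knots, and let $\lambda\ge0$ and $\beta\ge0$. If $D+\omega(e)+\beta\le c$, then (2.1) has a minimizer, and every minimizer satisfies*
$$|p-p^\dagger|\le C\big((D+\omega_*(e))^\theta+\beta^{\theta/(2-\theta)}\big).$$

**Proof.** Here $T_f=\{t^0\}$. If $\mathcal J(p)\le\mathcal J(p^\dagger)$ and $g=g_p$, then
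$$\|g-\varphi\|_m^2-\|f-\varphi\|_m^2\le2\langle e,g-f\rangle_m+\beta\big(\Omega(p^\dagger)-\Omega(p)\big). \tag{6.2}$$
We first show that, for small $c$, every such $p$ has $t\in N(t^0)$ and $E:=\|g-f\|_P\le1$. It suffices to verify this on a subsequence of any sequence with $D+\omega(e)+\beta\to0$. Along such a sequence, (6.2) bounds $\|g\|_m$. Together with (3.2), it then gives
$$\limsup\|g-\varphi\|_m\le\|f-\varphi\|_P. \tag{6.3}$$

Suppose $P$ has finite support. The empirical masses of its atoms converge to their $P$-masses, so (6.3) holds with $\|g-\varphi\|_P$ on the left. Then (6.1) gives $E\to0$, and Lemma 3.2(a) gives $t\in N(t^0)$.

Suppose $P$ has a density, and pass to a subsequence with $t\to t^\infty$. On each compact sub-box of an open cell of $t^\infty$, the function $g$ is eventually a polynomial. For every fixed $h$, the measures $P_m$ are eventually $h$-dense with constant $\mu/2$. So these polynomials are bounded by Lemma 3.1, and we may assume that they converge.

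By (B2), the coefficients of the B-splines with nondegenerate limiting support converge. The other B-splines eventually vanish on compact subsets of the cells. Since B-splines depend continuously on their knots away from the knots, the limit is some $g^\infty\in S_{t^\infty}$. Exhausting the cells in (6.3) gives $\|g^\infty-\varphi\|_P\le\|f-\varphi\|_P$. By (6.1), $g^\infty=f$, so $t^\infty=t^0$. Lemma 3.3(a) now gives $a\to a^\dagger$, and hence $E\to0$.

Existence follows as in Proposition 4.1. For a minimizer put $v=g-f$, so that $\|v\|_V\le CE$ by (3.7). The left side of (6.2) equals $\int v(v+2f-2\varphi)\,dP_m$. By (3.2) and (6.1), it is at least $\kappa E^2-CDE$. By (3.2) and (3.5), the right side is at most $C\omega_*(e)E+C\beta E^\theta$. Hence
$$E\le C\big(D+\omega_*(e)+\beta^{1/(2-\theta)}\big),$$
and (3.5) completes the proof. ∎

**Remark 6.1.** For a fixed sample with exact inputs, take $P=P_m$, so that $D=0$. For independent inputs with law $P$, we have $D=O(m^{-1/2})$ in probability [15, Section 8.3].

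For $d=1$ and $\|\varphi-f\|_P>0$, the absence of surplus knots is automatic. Otherwise we could add to $f$ any polynomial of degree less than $k$, or any multiple of any $(x-w)_+^{k-1}$, without leaving $S$. The measure $(\varphi-f)\,dP$ would then annihilate a dense subspace of $C[0,1]$, and would be zero.

Several questions remain open. We do not know whether the logarithm in Corollary 4.1 is needed for critical knots, or what the sharp exponents are for large $\lambda$. Our constants also depend on the number of rules, so the estimates do not cover the case where that number grows with the sample.
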